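\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Detecting hyperbolic geometry in rewired networks:\\ why weighted triangles are enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Michielan, Litvak and Stegehuis proposed to detect hyperbolic geometry by counting triangles, each discounted by the product of its degrees. We determine how far this statistic can be improved in the presence of noise. In a geometric inhomogeneous random graph with $n$ vertices and degree exponent $\tau\in(2,3)$, every vertex pair keeps its status with probability $\theta$, and is otherwise resampled without geometry. The result is tested against the independent-edge graph with the same marginal connection probabilities. We prove that weighted triangles succeed when $n\theta^3\to\infty$, and that every test fails when $n\theta^3\to0$, even if the vertex weights are known. The threshold does not depend on $\tau$, although polynomially many of the original triangles survive just below it when $\tau<7/3$. In the critical window we find the exact limiting error of the best test. It is approached by a triangle count whose weights are of the order of the inverse product of the \emph{two largest} degrees.
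\end{abstract}
\maketitle

\section{Introduction}

Hyperbolic random graphs \cite{krioukov} and geometric inhomogeneous random graphs (GIRGs) \cite{girg} reproduce the heavy tails and the clustering of real networks by means of hidden positions. Inferring the existence of these positions is delicate, because hubs form many triangles with or without them. Michielan, Litvak and Stegehuis \cite{source} therefore introduced the \emph{weighted triangles}
\begin{equation}
W=\sum_{i<j<k}\frac{\ind\{ijk\text{ is a triangle}\}}{d_id_jd_k},
\end{equation}
where $d_i$ is the degree of $i$. They found that $W$ grows linearly in a GIRG and stays bounded without geometry. Later work treated a geometric community inside a non-geometric network \cite{bet}, and optimized subgraph statistics at high temperature \cite{weak}.

Could another statistic do much better? On a clean GIRG the error of $W$ already vanishes, so we weaken the signal: all but a fraction $\theta$ of the vertex pairs are resampled. We then ask for the smallest $\theta$ at which \emph{any} test works. There is reason to suspect that $W$ falls short. It nearly ignores the hubs, and for degree exponents $\tau<7/3$ the hubs carry almost all triangles of the GIRG \cite{cliques}.

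We show that $W$ nevertheless attains the optimal threshold $\theta\asymp n^{-1/3}$ for every $\tau\in(2,3)$. The main result is the lower bound. It holds for arbitrary translation-invariant connection rules on a torus, provided that the mean connection probabilities are at most of Chung--Lu order and the weights have a bounded moment of some order above one. For the GIRG we also solve the critical window, and identify the best way to weigh a triangle.

The closest lower bounds that we know concern graphs without hubs. Liu and R\'acz \cite{liuracz} studied the same noise on dense spherical graphs. Cai, Liang and Rakhlin \cite{cai} studied the Watts--Strogatz model, with a lower bound for the harder task of also identifying the hidden ring. Mao, Wein and Zhang \cite{mwz} proved a detection lower bound on the circle, for neighborhoods of size at least $(\log n)^3$. For our noise their condition reads $\theta\ll n^{-1/2}$, and they leave a gap when far fewer than $n$ geometric edges remain, as is the case here. For high-dimensional homogeneous models, sharp thresholds and optimal detection at criticality are the subject of recent work \cite{mwx,du,maowee}. These results do not cover weights with infinite variance, for which one graph contains all edge densities between $1/n$ and a constant.

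\paragraph*{Notation.} An event occurs with high probability (w.h.p.) if its probability tends to one, and $o_P(1)$ tends to zero in probability. The total variation distance is $\TV(P,Q)$, so the smallest sum of the two error probabilities of a test is $1-\TV(P,Q)$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

\section{Models}

We use the GIRG of \cite{source}. The weights $h_i$ are independent, with density $\rho(h)\propto h^{-\tau}$ on $h>h_0>0$ and mean $\mu$, where $\tau\in(2,3)$. The positions $x_i$ are independent and uniform on the torus $[0,1]^d$ with the infinity norm. Given these, each pair $ij$ is independently an edge with probability $p_{ij}(x_i-x_j)$, where
\begin{equation}\label{eq:girg}
p_{ij}(y)=f(h_ih_j/n,\,y),\qquad f(w,y)=K_2\min\Big(\frac{w}{\mu\|y\|^d},1\Big)^{\gamma}.
\end{equation}
Here $\gamma>1$ and $K_2=(1-1/\gamma)2^{-d}$, so that $\int_{\mathbb R^d}f(w,y)\,dy=w/\mu$. All these parameters are fixed. Integrating over the torus, the marginal connection probability $b_{ij}=\int p_{ij}(y)\,dy$ satisfies
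\begin{equation}\label{eq:b}
c\min\Big(\frac{h_ih_j}{n},1\Big)\le b_{ij}\le\frac{h_ih_j}{\mu n},\qquad b_{ij}\sim\frac{h_ih_j}{\mu n}\ \text{ as }\ \frac{h_ih_j}{n}\to0 .
\end{equation}

The null model $Q$ is the inhomogeneous random graph (IRG) whose edges, given the weights, are independent with probabilities $b_{ij}$. The IRG in \cite{source} uses $\min(h_ih_j/(\mu n),1)$ instead. We match the marginals exactly, since otherwise a test could use the density among the hubs, which says nothing about geometry.

To \emph{rewire} the GIRG, we treat each pair $ij$ independently. With probability $\theta=\theta_n$ its status is kept. Otherwise it is replaced by a fresh Bernoulli$(b_{ij})$ variable. The resulting law $P_\theta$ has connection probabilities
\begin{equation}\label{eq:rewired}
(1-\theta)\,b_{ij}+\theta\,p_{ij}(x_i-x_j).
\end{equation}
Thus $P_1$ is the GIRG, $P_0=Q$, and expected degrees do not depend on $\theta$. The observer is not told which pairs were kept.

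\section{Weighted triangles}

A GIRG has order $n$ triangles of bounded weight, and each escapes rewiring with probability $\theta^3$. Appendix~\ref{app:W} turns this into the following guarantee.

\begin{theorem}\label{thm:W}
Let $n\theta^3\to\infty$, and let $\omega_n\to\infty$ with $\omega_n=o(n\theta^3)$. Then $P_\theta(W>\omega_n)\to1$ and $Q(W>\omega_n)\to0$.
\end{theorem}

\section{All other statistics}

The converse does not depend on the form of \eqref{eq:girg}.

\begin{theorem}\label{thm:lower}
Fix $s\in(1,2)$ and $C_0$. Let $h_1,\dots,h_n>0$ be deterministic. Let the $p_{ij}$ be any even measurable functions from a torus of any dimension to $[0,1]$, with means $b_{ij}$. Suppose that
\begin{equation}\label{eq:H}
\sum_i h_i^s\le C_0n,\qquad b_{ij}\le C_0h_ih_j/n .
\end{equation}
Define $P_\theta$ by \eqref{eq:rewired}, and let $Q=P_0$. If $n\theta^3\to0$, then $\TV(P_\theta,Q)\to0$, uniformly over these choices.
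\end{theorem}

In the GIRG, \eqref{eq:H} holds w.h.p.\ for any $s\in(1,\tau-1)$ and a suitable $C_0$, by the law of large numbers. So below the threshold of Theorem~\ref{thm:W} no test asymptotically beats a coin toss, even with the weights and unlimited computation at its disposal.

The reason is not that the original cycles have disappeared. For $\tau<7/3$ the GIRG has order $n^{3(3-\tau)/2}$ triangles \cite{cliques}. At $\theta=n^{-1/3}$, on average order $n^{(7-3\tau)/2}$ of them are untouched. The proof has to show that the noise hides these triangles and every larger structure.

It has three steps. First, on pairs with large $b_{ij}$, we replace rewiring by a more informative operation that confines the geometry to a sparse set of pairs. This is a ``less noisy'' comparison of channels, as used in information percolation \cite{mp,pw,ab}.

Second, we reveal the vertices one by one, and study the posterior law of the positions. This scheme comes from the high-dimensional literature \cite{bbn,liuracz,mwx}. In particular, Mao, Wu and Xu \cite{mwx} show in their setting that the rest of the graph adds little to what one pair says about its endpoints. We reveal the vertices in order of \emph{decreasing weight}, which ensures that even a hub is unlikely to have a geometric connection to an earlier vertex.

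Third, we control the posterior by reflecting a cluster of positions through a random point without changing the observed graph. The move is borrowed from cluster Monte Carlo algorithms \cite{wolff,dk}. We use it, once or twice, to bound posterior expectations by sums over cycles. Only a signed triangle term remains. The details are in Appendices~\ref{app:tools}--\ref{app:lower}.

\section{Optimal triangle weights}

At $\theta\asymp n^{-1/3}$ we can say exactly how much evidence a triangle carries. For weights $h=(h_1,h_2,h_3)$ and degrees $a=(a_1,a_2,a_3)\in\{2,3,\dots\}^3$, put
\begin{align}
r(h)&=\frac{\mu^3}{(h_1h_2h_3)^2}\int_{\mathbb R^{2d}}f(h_1h_2,y)\,f(h_1h_3,y')\,f(h_2h_3,y-y')\,dy\,dy',\label{eq:r}\\
\nu(dh,a)&=\frac1{6\mu^3}\prod_{i=1}^3\frac{h_i^{a_i}e^{-h_i}}{(a_i-2)!}\,\rho(h_i)\,dh_i .\label{eq:nu}
\end{align}
The measure $\nu$ is the limiting intensity of triangles in the IRG. Let $\nu_a=\int\nu(dh,a)$ and $r_a=\nu_a^{-1}\int r(h)\,\nu(dh,a)$. Define
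\begin{align}
\Psi(\lambda)&=\TV\Big(\bigotimes_a\Poi(\nu_a),\ \bigotimes_a\Poi\big((1+\lambda r_a)\nu_a\big)\Big),\\
W^*_M&=\sum_{\substack{i<j<k\\ d_i,d_j,d_k\le M}}\ind\{ijk\text{ is a triangle}\}\,\log\big(1+\lambda r_{(d_i,d_j,d_k)}\big).
\end{align}

\begin{theorem}\label{thm:window}
Consider the GIRG \eqref{eq:girg}, with only the graph observed, and let $n\theta^3\to\lambda\in(0,\infty)$.
\begin{enumerate}
\item[(i)] $\TV(P_\theta,Q)\to\Psi(\lambda)\in(0,1)$.
\item[(ii)] Declare geometry when $W_M^*>\lambda\sum_{\max a\le M}r_a\nu_a$. As $n\to\infty$ and then $M\to\infty$, the sum of the error probabilities of this test tends to the optimal value $1-\Psi(\lambda)$.
\item[(iii)] Uniformly in $a_1\le a_2\le a_3$, we have $c/(a_2a_3)\le r_a\le C/(a_2a_3)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:window}. Among all functions of the graph, nothing asymptotically improves on triangles weighted by their degrees. The best weights do differ from those of $W$: up to constants, they apply no discount for the smallest of the three degrees.

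\section{Conclusion and discussion}

Under random rewiring, the threshold attained by $W$ cannot be improved, and inside the critical window the optimal error is approached by changing only the weights. Equivalently, let every pair of a GIRG be resampled at rate one, so that $\theta=e^{-t}$ at time $t$. The network then forgets its geometry abruptly. At time $\frac13\log n+y$ its distance from the IRG tends to $\Psi(e^{-3y})$.

Our rewiring preserves expected degrees. We have not treated edge switches that preserve the degrees exactly. Also, $W_M^*$ depends on the model parameters whereas $W$ does not, and we have not quantified the power that $W$ may lose inside the window.

\appendix

\section{Weighted triangles after rewiring}\label{app:W}

We prove Theorem~\ref{thm:W}. Under $Q$, condition on weights with $\max_i h_i\le n$, which holds w.h.p. If $ijk$ is a triangle, then $d_i=2+D_i$, and similarly for $j$ and $k$. The variables $D_i,D_j,D_k$ are independent sums of independent indicators, and $\E D_i\ge ch_i$ by \eqref{eq:b}. Moreover,
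\[
\E\frac1{1+D_i}=\int_0^1\E y^{D_i}\,dy\le\int_0^1e^{-(1-y)\E D_i}\,dy\le\frac1{\E D_i}.
\]
Hence $\E[W\mid h]\le Cn^{-3}(\sum_ih_i)^3$, and $W$ is bounded in probability.

Under $P_\theta$, call a triple good if its weights are at most $2h_0$, it is a triangle of the GIRG, and its three pairs are kept. Let $X$ count the good triples. Three positions within distance $cn^{-1/d}$ form a triangle with probability $K_2^3$, so $\E X\ge cn\theta^3$. Disjoint triples are independent. Triples sharing one, two or three vertices are both good with probability $O(\theta^6n^{-4})$, $O(\theta^5n^{-3})$ or $O(\theta^3n^{-2})$, by integration along a spanning tree. Thus $\operatorname{Var}X=O(n\theta^3)$, and $X\ge cn\theta^3$ w.h.p.

Let $Y$ be the sum of $d_i+d_j+d_k$ over the good triples. Given that a triple is good, each of its degrees has mean at most $2+2h_0$. So $\E Y=O(n\theta^3)$. The AM--GM and Jensen inequalities give $W\ge27X^4/Y^3$. Hence $n\theta^3/W$ is bounded in probability. \qed

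\section{Three comparison lemmas}\label{app:tools}

In Appendices~\ref{app:tools}--\ref{app:lower} the weights are deterministic and satisfy \eqref{eq:H}, so also $\sum_ih_i\le Cn$. Put $\eps=n^{-1/3}$, assume $\theta\le C\eps$, and take $n$ large. For a pair $e=ij$ with edge indicator $G_e$, write
\[
v_e=b_e(1-b_e),\qquad \psi_e=p_e(x_i-x_j)-b_e,\qquad \xi_e=(G_e-b_e)/v_e .
\]
Pairs with $v_e=0$ are deterministic and are ignored. We have $|\psi_e|\le1$, $\int\psi_e\,dx_i=0$ and $\int|\psi_e|\,dx_i\le2v_e$. Under $Q$, the $\xi_e$ are independent and centered, with $\E|\xi_e|=2$ and $\E\xi_e^2=1/v_e$.

For an array $t=(t_e)$ in $[0,1/2]$, let $P_t$ be the graph law with connection probabilities $b_e+t_e\psi_e$. Given the positions, its density with respect to $Q$ is $\prod_e(1+t_e\xi_e\psi_e)$, and every factor is at least $1/2$. A random array is \emph{admissible} if its entries are independent and
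\begin{equation}\label{eq:adm}
\E t_e^2\le C\eps^2,\qquad k_e:=v_e\,\E t_e\le C\eps^2 .
\end{equation}
It follows that $\E t_e\le C\eps$ and $k_e\le C\eps\min(v_e,\eps)$.

We need two admissible arrays. For the first, let $t^*_e=\theta$ if $v_e<2\theta+\eps$. For all other pairs, independently, let $t_e^*=v_e$ with probability $4\theta^2/v_e^2$, and $t_e^*=0$ otherwise. For the second, take a vertex set $A$, possibly empty, with $v_e<\eps$ for all $e\subset A$, and let $t_e^A=\theta\ind\{e\subset A\}$. Both arrays satisfy $\E t_e^2\le4\theta^2$.

\begin{lemma}\label{lem:thin}
$\TV(P_\theta,P_{t^A})^2\le\E\,\TV(P_{t^*},P_{t^A})$.
\end{lemma}

\begin{proof}
The divergence $\Delta(P,P')=\sum(P-P')^2/(P+P')$ lies between $2\TV^2$ and $2\TV$. The laws $P_\theta$ and $P_{t^A}$ arise by rewiring two input graphs: the geometric graph, and the graph in which only the pairs inside $A$ are geometric. For each pair with $v_e\ge2\theta+\eps$ in turn, replace rewiring by the channel that draws $t_e^*$, reveals it, and keeps the input with probability $t_e^*$, resampling it otherwise. After all replacements the divergence is $\E\Delta(P_{t^*},P_{t^A})$. So it suffices to show that one replacement cannot decrease $\Delta$.

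Fix the outputs of all other pairs. Let $m,m'$ be their probabilities under the two hypotheses, and let $y,y'$ be the conditional probabilities that the input at $e$ is an edge. The output law $K_y$ of a channel is affine in $y$. Put $\bar y=(my+m'y')/(m+m')$ and $q=m(y-\bar y)-m'(y'-\bar y)$. Then $mK_y-m'K_{y'}=(m-m')K_{\bar y}+q(K_1-K_0)$, so the contribution to $\Delta$ is
\[
\frac{(m-m')^2+q^2J}{m+m'},\qquad J=\sum\frac{(K_1-K_0)^2}{K_{\bar y}} .
\]
Only $J$ depends on the channel. For rewiring, $J=\theta^2/(w(1-w))$ with $w=(1-\theta)b_e+\theta\bar y$. By concavity $w(1-w)\ge v_e/2$, so $J\le2\theta^2/v_e$. For the new channel, $J=4\theta^2/(w'(1-w'))$ with $|w'-b_e|\le v_e$. Then $w'(1-w')\le2v_e$, so $J\ge2\theta^2/v_e$.
\end{proof}

Next is a weak form of the chain rule for the Hellinger distance $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$; compare \cite{jayram}.

\begin{lemma}\label{lem:chain}
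Let $P,P'$ be laws of $(Y_1,\dots,Y_n)$ with the same finite support, and let $P_u,P_u'$ be the conditional laws of $Y_u$ given the past. If $\delta=\sum_u\E_PH^2(P_u,P'_u)$, then $\TV(P,P')\le2\sqrt\delta+5\delta$.
\end{lemma}

\begin{proof}
Under $P$, the variable $z_u=\sqrt{P_u'(Y_u)/P_u(Y_u)}-1$ has conditional mean $-H^2(P_u,P_u')/2$ and conditional second moment $H^2(P_u,P_u')$. Hence $\E\sum z_u^2=\delta$ and $\E|\sum z_u|\le\sqrt\delta+\delta/2$. Now $P'/P=\prod(1+z_u)^2$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. This gives $(1-P'/P)_+\le2|\sum z_u|+4\sum z_u^2$, which is trivial if some $|z_u|>1/2$. Take expectations.
\end{proof}

For the reflection, fix $t$. Generate $G_e=\ind\{U_e<b_e+t_e\psi_e\}$ from independent uniform variables $U_e$. Take an independent uniform point $z$ of the torus, and let $\sigma_a$ replace the single position $x_a$ by $z-x_a$. For $e=ij$ put $\psi_e^z=p_e(z-x_i-x_j)-b_e$. The \emph{disagreement graph} $D$ consists of the pairs with $G_e\ne\ind\{U_e<b_e+t_e\psi^z_e\}$. Write $\langle\cdot\rangle=\E[\,\cdot\mid G]$.

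\begin{lemma}\label{lem:reflect}
Let $F$ be a bounded function of $G$ and of the positions in a vertex set $S$, and let $a\in S$. Then
\[
\Big\langle F-\int F\,dx_a\Big\rangle=\E\big[(F-F\circ\sigma_a)\,\ind\{D\text{ joins }a\text{ to }S\setminus\{a\}\}\bigm| G\big].
\]
\end{lemma}

\begin{proof}
Fix $z$ and $(U_e)$. Since $p_e$ is even, reflecting both ends of $e$ preserves $\psi_e$ and $\psi_e^z$, and reflecting one end exchanges them. So $D$ is invariant under reflecting any set of vertices. Reflecting the component of $a$ in $D$ is therefore a measure-preserving involution of the positions. It preserves $G$, because no pair leaving the component is in $D$. If the component meets $S$ only in $a$, the involution changes the sign of $F-F\circ\sigma_a$. That event thus contributes zero to $\E[F-F\circ\sigma_a\mid G]$. Finally, $z$ is independent of $(x,G)$, so $\E[F\circ\sigma_a\mid G]=\langle\int F\,dx_a\rangle$.
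\end{proof}

We call $w_e=|\psi_e|+|\psi_e^z|$ an \emph{envelope}. For every $z$ it is at most $2$, and its integral over either endpoint is at most $4v_e$. Given $t,x,z$, the pairs belong to $D$ independently, with probabilities at most $t_ew_e$.

\section{Revealing the vertices by decreasing weight}\label{app:expand}

Relabel so that $h_1\ge\dots\ge h_n$. Let $G_{<u}$ be the graph on $\{1,\dots,u-1\}$ and let $Y_u=(G_{ui})_{i<u}$. Write $Q_u$ for the law of $Y_u$ under $Q$, and for integration against it. Put
\[
\Phi_{uij}=\E[\psi_{ui}\psi_{uj}\psi_{ij}],\qquad T_u=\sum_{i<j<u}t_{ui}t_{uj}t_{ij}\,\Phi_{uij}\,\xi_{ui}\xi_{uj}\xi_{ij}.
\]

\begin{proposition}\label{prop}
Let $t$ be admissible. Under $P_t$, the conditional density of $Y_u$ given $G_{<u}$, with respect to $Q_u$, can be written as $1+T_u+R_u'+R_u''$, where
\[
\sum_u\E\big[Q_u(R_u'^{\,2})+Q_u|R_u''|\big]\le Cn^{-c}.
\]
The expectation is over $t$ and over $G\sim P_t$.
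\end{proposition}

In the proof, $\langle\cdot\rangle$ conditions on $t$ and $G_{<u}$, and $D$ lives on $\{1,\dots,u-1\}$. All paths are self-avoiding. The density equals
\begin{equation}\label{eq:expand}
\sum_{S\subset\{1,\dots,u-1\}}\langle F_S\rangle\prod_{i\in S}t_{ui}\xi_{ui},\qquad F_S=\int\prod_{i\in S}\psi_{ui}\,dx_u .
\end{equation}
The empty set contributes $1$ and singletons contribute $0$. The function $F_S$ integrates to zero in each of its variables.

\subsection{Paths and cycles}

Let $\kappa=\eps^{s-1}$. Regard $k_e$, $\hat k_e=k_e/\sqrt{v_e}$ and $m_e=\eps v_e\min(1,\eps/\sqrt{v_e})$ as symmetric matrices with zero diagonal, and let $\|\cdot\|$ be the Frobenius norm. By \eqref{eq:H}, $\sum_ev_e\le C\eps^{-3}$ and $\sum_ev_e^s\le C\eps^{3s-6}$. Also $k_e^2\le C\eps^{4-s}v_e^s$, $\hat k_e^2\le C\eps^2v_e$ and $m_e^2\le\eps^{6-2s}v_e^s$. Therefore
\begin{equation}\label{eq:norms}
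\|k\|\le C\kappa,\qquad\|\hat k\|^2\le C/\eps,\qquad\|m\|^2\le C\eps\kappa .
\end{equation}

For a cycle $O$, put $g(O)=\prod_{e\in O}k_e/\max_{e\in O}v_e$. Bound the envelope with the largest $v_e$ by $2$, and integrate along the remaining path. This gives $\E\prod_{e\in O}t_ew_e\le C^{|O|}g(O)$. The maximum is at least the geometric mean of any two of the $v_e$, so for any fixed $C_1$,
\begin{equation}\label{eq:cycles}
\sum_OC_1^{|O|}g(O)\le\sum_{\ell\ge3}C_1^\ell\operatorname{tr}(\hat k^2k^{\ell-2})\le C\kappa/\eps .
\end{equation}
Similarly, let $\Gamma_{ij}$ be the sum of $C_1^{|\pi|}\prod_{e\in\pi}k_e/\max_{e\in\pi}v_e$ over the paths $\pi$ from $i$ to $j$ of length at least two. Then
\begin{equation}\label{eq:Gamma}
\|\Gamma\|\le\sum_{\ell\ge2}C_1^\ell\|\hat k\|^2\|k\|^{\ell-2}\le C/\eps .
\end{equation}

An \emph{ear} of $B\subset\{1,\dots,u-1\}$ is a path in $\{1,\dots,u-1\}$ that joins two distinct vertices of $B$ and has no interior vertex in $B$. Fix its two ends and all positions in $B$. Averaging over $t$ and the interior positions,
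\begin{equation}\label{eq:ear}
\sum_{\text{ears }\pi}\E\prod_{e\in\pi}t_ew_e\le C\eta_u,\qquad\eta_u=\eps+\eps^3u\le2 .
\end{equation}
Indeed, the ear of length one contributes at most $C\eps$. For ears with $\ell\ge1$ interior vertices, bound the last factor by $C\eps$, integrate along the rest, and use $k_e\le C\eps^2$ for the first pair. The result is at most $C\eps^3$ times the sum of the entries of $(4k)^{\ell-1}$ with both indices below $u$. That sum is at most $u(4\|k\|)^{\ell-1}$, which is summable in $\ell$.

Finally, let $I_u=\sum_{i<u}k_{ui}$. We have $I_u\le C\eps h_u$ and $I_u\le C\eps^2u$. By the ordering, $uh_u\le Cn$ and $uh_u^s\le Cn$. Hence $I_u^{1+s}\le C(\eps h_u)^s\eps^2u\le C\kappa$, and
\begin{equation}\label{eq:I}
\max_uI_u\le C\kappa^{1/3},\qquad\sum_uI_u\le C\eps^{-2},\qquad I_u\eta_u\le C\eps .
\end{equation}

\subsection{Sets of size at least three}

All terms of \eqref{eq:expand} with $|S|\ge3$ go into $R_u''$. Let $a=\min S$, and let $\Pi$ be the set of ears of $S$ that start at $a$. Let $N$ count the members of $\Pi$ contained in $D$, and put $\tilde F=F_S-F_S\circ\sigma_a$. Since $\ind\{N\ge1\}=N-(N-1)_+$, Lemma~\ref{lem:reflect} gives
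\begin{equation}\label{eq:split}
\langle F_S\rangle=\sum_{\pi\in\Pi}\E[\tilde F\,\ind\{\pi\subset D\}\mid t,G_{<u}]-\E[\tilde F\,(N-1)_+\mid t,G_{<u}] .
\end{equation}
Let $B_\pi$ be the union of $S$ and the vertices of $\pi$. We show that both terms require an ear of $B_\pi$ that shares no pair with $\pi$.

For the last term, suppose $D$ contains $\pi$ and another $\pi'\in\Pi$. Take a pair of $\pi'$ outside $\pi$, and extend it along $\pi'$ in both directions until $B_\pi$ is reached. This is such an ear, and it lies in $D$. So $(N-1)_+$ is at most the number of choices in $D$ of $\pi$ together with such an ear.

The term indexed by $\pi$ is the average over $z$ of $\langle F_{\pi,z}\rangle$, where
\[
F_{\pi,z}=\tilde F\prod_{e\in\pi}\Pr(e\in D\mid t,x,z,G_e).
\]
This is a function of $G_{<u}$ and the positions in $B_\pi$. As $|S|\ge3$, some $a'\in S$ is not on $\pi$, and $\int F_{\pi,z}\,dx_{a'}=0$. Apply Lemma~\ref{lem:reflect} again, to $a'$ and $B_\pi$, with an independent center $z'$. Bound its indicator by the number of ears of $B_\pi$ from $a'$ in the new disagreement graph. These ears share no pair with $\pi$. The second reflection changes only the factor $\psi_{ua'}$ in $F_{\pi,z}$.

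In both cases, take absolute values and average over the independent variables $U_e$. We obtain
\[
\E\Big[|\langle F_S\rangle|\prod_{i\in S}t_{ui}\Big]\le\sum_{\text{two cases}}\ \sum_{\pi\in\Pi}\ \sum_{\pi''}\E\Big[\prod_{i\in S}t_{ui}w_{ui}\prod_{e\in\pi\cup\pi''}t_ew_e\Big].
\]
Here $\pi''$ runs over the ears of $B_\pi$ sharing no pair with $\pi$, and each envelope uses $z$ or $z'$.

By \eqref{eq:ear}, summing out $\pi''$ gives a factor at most $C|B_\pi|^2\eta_u$. What remains is a cycle $O$ with largest vertex $u$, together with pendant pairs $ui$, where $i$ runs over the nonempty set $S'$ of vertices of $S$ not on $\pi$. The choice of $(O,S')$ determines $(u,S,\pi)$. The factors $|B_\pi|^2$ and $Q_u|\prod_{i\in S}\xi_{ui}|=2^{|S|}$ are at most $C^{|O|+|S'|}$. By \eqref{eq:I},
\[
\eta_u\sum_{S'\neq\emptyset}\prod_{i\in S'}Ck_{ui}\le\eta_u(e^{CI_u}-1)\le C\eps .
\]
So these terms contribute at most $C\eps\sum_OC^{|O|}g(O)\le C\kappa$ to $\sum_u\E Q_u|R_u''|$, by \eqref{eq:cycles}.

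\subsection{Sets of size two}

Let $S=e=\{i,j\}$. Write $\langle\cdot\rangle_0$ for the posterior that ignores $G_e$, which is the posterior in the model with $t_e=0$. Put
\[
\alpha=\langle F_S\rangle_0,\qquad\beta=\langle F_S\psi_e\rangle_0-\Phi_{uij},\qquad\zeta=\langle\psi_e\rangle_0,\qquad Z=1+t_e\xi_e\zeta .
\]
The variables $\alpha,\beta,\zeta$ are not functions of $G_e$, and are independent of $t_e,t_{ui},t_{uj}$. Also $Z\ge1/2$ is the conditional density of $G_e$ given the rest of $G_{<u}$, with respect to Bernoulli$(b_e)$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
\langle F_S\rangle=\frac{\alpha+t_e\xi_e(\Phi_{uij}+\beta)}{Z}
=t_e\xi_e\Phi_{uij}+\frac{\alpha}{Z}+\frac{t_e\xi_e\beta}{Z}-\frac{t_e^2\xi_e^2\Phi_{uij}\zeta}{Z}.
\end{equation}
The first term produces $T_u$ in \eqref{eq:expand}.

By translation invariance, $\int F_S\psi_e\,dx_i=\Phi_{uij}$. So Lemma~\ref{lem:reflect} applies to each of $\alpha,\beta,\zeta$, with $t_e=0$, and we take a union bound over paths from $i$ to $j$ of length at least two. For $\alpha$ and $\beta$ the integrand is at most $\int w_{ui}w_{uj}\,dx_u$, and we bound by $2$ the envelope with the largest $v$ on the path. For $\zeta$ the integrand is at most $w_e$, and we use \eqref{eq:ear}. With $C_1$ large,
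\[
\E|\alpha|,\ \E|\beta|\le v_{ui}v_{uj}\Gamma_{ij},\qquad\E|\zeta|\le Cv_e .
\]
We also have $|\alpha|\le2\min(v_{ui},v_{uj})$ and $|\Phi_{uij}|\le4v_{ui}v_{uj}$.

The last two terms of \eqref{eq:bayes} go into $R_u''$. Averaging over $G_e$ cancels $Z$. By \eqref{eq:norms}, \eqref{eq:Gamma} and \eqref{eq:I}, their contributions to $\sum_u\E Q_u|R_u''|$ are at most
\[
C\eps\sum_{u,i,j}k_{ui}k_{uj}\Gamma_{ij}\le C\kappa^2\qquad\text{and}\qquad C\eps^2\sum_uI_u^2\le C\kappa^{1/3}.
\]

The term $\alpha/Z$ goes into $R_u''$ if $\max(v_{ui},v_{uj})\le\eps^2$. It then contributes at most $C\eps^2v_{ui}v_{uj}\Gamma_{ij}$. Otherwise it goes into $R_u'$. The products $\xi_{ui}\xi_{uj}$ are orthogonal under $Q_u$, so its contribution to $\E Q_u(R_u'^{\,2})$ is at most
\[
\frac{C\eps^4\,\E\alpha^2}{v_{ui}v_{uj}}\le C\eps^4\min(v_{ui},v_{uj})\,\Gamma_{ij}.
\]
In either case the bound is at most $Cm_{ui}m_{uj}\Gamma_{ij}$. Its sum over $u,i,j$ is at most $C\|m\|^2\|\Gamma\|\le C\kappa$. This proves Proposition~\ref{prop}. \qed

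\section{The lower bound}\label{app:lower}

Let $t$ be $t^*$ or $t^A$. Let $T_u^A$ be the part of $T_u$ that comes from triples inside $A$. It is the same function of the graph for both arrays. Multiplying the three bounds of the form $|\Phi_{uij}|\le4v_{ui}v_{uj}$ gives
\[
\frac{\Phi_{uij}^2}{v_{ui}v_{uj}v_{ij}}\le16(v_{ui}v_{uj}v_{ij})^{1/3}\le\frac Cn(h_uh_ih_j)^{2/3}.
\]
Under every $P_t$, the variable $G_{ij}$ is Bernoulli$(b_{ij})$. Orthogonality and $\E t_e^2\le4\theta^2$ now yield
\begin{equation}\label{eq:tail}
\sum_u\E Q_u\big((T_u-T_u^A)^2\big)\le C(n\theta^3)^2\,\frac1n\sum_{i\notin A}h_i^{2/3}.
\end{equation}
If $p\ge0$, $q\ge1/2$ and $p-q=y+y'$, then
\begin{equation}\label{eq:pointwise}
(\sqrt p-\sqrt q)^2\le\min\big(2(y+y')^2,|y+y'|\big)\le8y^2+2|y'| .
\end{equation}

Take $A=\emptyset$, so that $P_{t^A}=Q$, and let $n\theta^3\to0$. Apply \eqref{eq:pointwise} with $q=1$, $y=T_u+R_u'$ and $y'=R_u''$. By Proposition~\ref{prop} and \eqref{eq:tail}, the sum $\delta$ in Lemma~\ref{lem:chain}, for $P_{t^*}$ and $Q$, has expectation $o(1)$. Hence $\E\TV(P_{t^*},Q)\to0$, and Lemma~\ref{lem:thin} proves Theorem~\ref{thm:lower}. \qed

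\section{The critical window}\label{app:window}

We return to the GIRG, with $n\theta^3\to\lambda$. The likelihood ratio will converge to a product over Poisson points, as in small subgraph conditioning \cite{janson}.

\subsection{Size of the weights}

Bounding the last factor of \eqref{eq:r} by one gives $r(h)\le\mu/(h_2h_3)$, for any order of the coordinates. Suppose $h_1\le h_2\le h_3$. On the region $(2\|y\|)^d\le h_1h_2/\mu$, $(2\|y'\|)^d\le h_1h_3/\mu$, all three factors equal $K_2$. So $r(h)\ge K_2^3\mu/(h_2h_3)$.

Now $r_a=\E r(H_1,H_2,H_3)$, where the $H_i$ are independent with densities proportional to $h^{a_i-\tau}e^{-h}$ on $h>h_0$. These truncated gamma variables satisfy $\E H_i\le Ca_i$ and $\E H_i^{-1}\le C/a_i$. The second bound gives the upper bound in (iii). By the first, all $H_i\le2Ca_i$ with probability at least $1/8$, which gives the lower bound.

Also $r(h)\le\mu(h_1h_2h_3)^{-2/3}$. So $r$ is bounded, and
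\[
\sum_ar_a^2\nu_a\le\int r^2\,d\nu\le\frac{(\E h_1^{2/3})^3}{6\mu}<\infty .
\]
The two Poisson products that define $\Psi$ are thus distinct and have finite $\chi^2$-divergence $\exp(\lambda^2\sum_ar_a^2\nu_a)-1$. Hence $0<\Psi(\lambda)<1$.

\subsection{Poisson limit of the triangles}

Using the original vertex labels, mark each triangle $i<j<k$ with its weights $h$ and degrees $a$. Let $B_L=\{\max h\le L\}$ and $B_M'=\{\max a\le M\}$. Under $Q$, the marks in $B_L\cup B_M'$ converge to a Poisson process with intensity $\nu$, and w.h.p.\ these triangles are vertex-disjoint.

On $B_L$ this follows from factorial moments. A fixed number of distinct triangles that are not vertex-disjoint span more edges than vertices, so such families contribute $O(1/n)$. In a disjoint family, each triple is a triangle with probability asymptotic to $(h_1h_2h_3)^2/(\mu n)^3$. By \eqref{eq:b} the remaining degrees converge to independent $\Poi(h_i)$ variables, which gives \eqref{eq:nu}.

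For $B_M'\setminus B_L$, work on the event $\max_ih_i\le n$. In the notation of Appendix~\ref{app:W}, $\Pr(D_i\le M)\le e^M\E e^{-D_i}\le e^{M-ch_i}$. So the expected number of marks in $B_M'\setminus B_L$ is at most
\begin{equation}\label{eq:tight}
C_M\int_L^\infty h^2e^{-ch}\rho(h)\,dh,
\end{equation}
uniformly in $n$. This vanishes as $L\to\infty$, which extends the convergence to $B_M'$.

For $B=B_L$ or $B=B_M'$, define
\[
\Lambda_n(B)=\exp\Big(-\lambda\int_Br\,d\nu\Big)\prod_{\text{marks }(h,a)\in B}(1+\lambda r(h)),
\]
and let $\Lambda(B)$ be the same expression for the Poisson process. Then $\E\Lambda(B)=1$ and $\E[\Lambda(B)\Lambda(B')]=\exp(\lambda^2\int_{B\cap B'}r^2d\nu)$. Hence $\Lambda(B_L)$ and $\Lambda(B_M')$ converge in mean square, as $L,M\to\infty$, to a common limit $\Lambda$ of mean one.

\subsection{The likelihood ratio with known weights}

Let $\mathcal L_n=dP_\theta/dQ$ when the weights and the graph are both observed. We claim that
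\begin{equation}\label{eq:LR}
\lim_{L\to\infty}\limsup_{n\to\infty}\E_Q\min\big(|\mathcal L_n-\Lambda_n(B_L)|,1\big)=0 .
\end{equation}
Condition on weights satisfying \eqref{eq:H}, order them as in Appendix~\ref{app:expand}, and take $A=\{i:h_i\le L\}$. Constants in $O(\cdot)$ may depend on $L$.

We have $\Phi_{uij}=\E[p_{ui}p_{uj}p_{ij}]-b_{ui}b_{uj}b_{ij}$. Rescale the positions by $n^{1/d}$. Since $f(L^2,\cdot)$ is integrable, uniformly over triples in $A$,
\[
\frac{\theta^3\Phi_{uij}}{b_{ui}b_{uj}b_{ij}}=\lambda r(h_u,h_i,h_j)+o(1).
\]
This is what a triangle contributes to $T_u^A$, and it is positive for large $n$. A triple with $\ell\le2$ edges contributes $O(n^{\ell-3})$. Let $X_u$ be the sum of these latter contributions to $T_u^A$.

For $i\in A$ with $i\le u$, let $d_i'$ count the neighbors of $i$ in $A\cap\{1,\dots,u-1\}$. For $u\in A$,
\[
|X_u|\le O(n^{-1})\Big(1+d_u'^{\,2}+\sum_{i\in A,\,i<u}(G_{ui}+n^{-1})\,d_i'\Big).
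\]
Under any $P_t$ the edges at one vertex are independent, so the $d_i'$ have bounded moments. Thus $\E Q_u(X_u^2)=O(n^{-2})$, under any $P_t$, including $Q$.

Define a law $\tilde P$ by the conditional densities
\[
\frac{1+\max(T_u^A,-1/2)}{1+\delta_u},\qquad\delta_u=Q_u\big((-T_u^A-1/2)_+\big)\le Q_u(X_u^2).
\]
They are normalized because $Q_u(T_u^A)=0$. Apply \eqref{eq:pointwise} with $q$ equal to the numerator, $y=T_u-T_u^A+R_u'$ and $y'=R_u''-(-T_u^A-1/2)_+$. Normalizing $q$ costs a squared Hellinger distance of at most $\delta_u$, and $\sum_u\E\delta_u=O(1/n)$. The right side of \eqref{eq:tail} is at most $CL^{-1/3}$, with $C$ independent of $L$. By Proposition~\ref{prop} and Lemma~\ref{lem:chain}, both $\E\TV(P_{t^*},\tilde P)$ and $\TV(P_{t^A},\tilde P)$ therefore vanish as $n\to\infty$ and then $L\to\infty$. By Lemma~\ref{lem:thin}, so does $\TV(P_\theta,\tilde P)$.

It remains to evaluate $d\tilde P/dQ$ under $Q$. Each term of $T_u^A$ is centered, so $\sum_uX_u$ has mean $-\theta^3\sum\Phi_{uij}$, summed over triples in $A$. By the law of large numbers for the weights, this converges in probability to $-\lambda\int_{B_L}r\,d\nu$. The contribution of one triple to $\sum_uX_u$ has second moment $O(n^{-4})$. Given one of its pairs, it has absolute mean $O(n^{-2})$ if that pair is an edge and $O(n^{-3})$ if not. So triples sharing one pair have covariance $O(n^{-5})$. Triples sharing no pair are independent, and the variance of $\sum_uX_u$ is $O(1/n)$.

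Finally, $\sum_u(X_u^2+\delta_u)=o_P(1)$, and the triangles in $A$ are w.h.p.\ disjoint and their number is bounded in probability. Taking logarithms gives $d\tilde P/dQ=\Lambda_n(B_L)+o_P(1)$. This proves \eqref{eq:LR}.

\subsection{From weights to degrees}

Let $N_M$ count the marks in $B_M'$. By \eqref{eq:LR}, the triple $(\mathcal L_n,\Lambda_n(B_M'),N_M)$ converges in law under $Q$ to its Poisson counterpart, with first coordinate $\Lambda$. Since $\mathcal L_n\ge0$ and $\E_Q\mathcal L_n=\E\Lambda=1$, the $\mathcal L_n$ are uniformly integrable. On $\{N_M\le K\}$ the variable $\Lambda_n(B_M')$ is bounded. So for every fixed $K$,
\begin{equation}\label{eq:L1}
\limsup_n\E_Q\big[|\mathcal L_n-\Lambda_n(B_M')|;\,N_M\le K\big]\le e_M:=\E|\Lambda-\Lambda(B_M')| ,
\end{equation}
and $e_M\to0$ as $M\to\infty$.

Let $V_M$ be the set of vertices of these $N_M$ triangles. It is determined by $G$. Condition on a graph with $N_M\le K$ and on the weights outside $V_M$. W.h.p.\ these weights have maximum $o(n)$ and sum $(\mu+o(1))n$. By \eqref{eq:b}, the posterior density of the weights in $V_M$ is then proportional to
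\[
(1+o(1))\prod_{i\in V_M}\rho(h_i)\,h_i^{d_i}e^{-h_i},
\]
uniformly on bounded sets. By \eqref{eq:tight}, the expected posterior mass outside a large bounded set is small. So the posterior approaches this product law in total variation, in probability. As the triangles are w.h.p.\ disjoint and $r$ is bounded,
\[
\E_Q[\Lambda_n(B_M')\mid G]=\Lambda^*_{n,M}+o_P(1),\qquad\Lambda^*_{n,M}=\exp\Big(W_M^*-\lambda\sum_{\max a\le M}r_a\nu_a\Big).
\]
The likelihood ratio of the graph alone is $\bar{\mathcal L}_n=\E_Q[\mathcal L_n\mid G]$. Conditioning on $G$ in \eqref{eq:L1} gives, for every $K$,
\begin{equation}\label{eq:final}
\limsup_n\E_Q\big[|\bar{\mathcal L}_n-\Lambda^*_{n,M}|;\,N_M\le K\big]\le e_M .
\end{equation}

By the Poisson limit, $\E_Q(1-\Lambda^*_{n,M})_+\to\Psi_M$, the distance between the two Poisson products restricted to $\max a\le M$. These distances increase to $\Psi(\lambda)$. Since $\TV(P_\theta,Q)=\E_Q(1-\bar{\mathcal L}_n)_+$ and $N_M$ is bounded in probability, \eqref{eq:final} proves (i).

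The test in (ii) accepts the null on $\{\Lambda^*_{n,M}\le1\}$. This event lies in $\{N_M\le K\}$ for some fixed $K$, because all $r_a$ are positive. The sum of the error probabilities is $1-\E_Q[1-\bar{\mathcal L}_n;\,\Lambda^*_{n,M}\le1]$. By \eqref{eq:final} it is within $e_M+o(1)$ of $1-\Psi_M$. This proves (ii), and completes the proof of Theorem~\ref{thm:window}. \qed

\end{document}
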